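# Feasible Direction Algorithms for Nonlinear Second-Order Cone Programs: Convergence of the Iterates under Łojasiewicz and Quadratic Growth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Canelas, Carrasco and López proved that the accumulation points of their feasible direction algorithm for nonlinear second-order cone programs are stationary when the constraints are nondegenerate. We present a variant that still solves two linear systems with one matrix per iteration, stays strictly feasible and decreases the objective. We assume a strictly feasible starting point, a compact level set, locally Lipschitz derivatives, and bounded, uniformly positive definite Hessian approximations. If the problem has the Kurdyka–Łojasiewicz property, as it does for semialgebraic or analytic data, the whole sequence converges to a Fritz John point, with no constraint qualification. If Robinson's condition holds at the limit, the limit is a KKT point, and a Łojasiewicz exponent in $[1/2,1)$ yields the rate known for the proximal point algorithm. For $C^2$ data, Robinson's condition and quadratic growth at one accumulation point give R-linear convergence, without nondegeneracy or strict complementarity. We also prove that the original algorithm converges, under its own hypotheses, for semialgebraic or analytic data. Examples show that its rate can be sublinear under quadratic growth and that its limit need not be a KKT point.

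**Keywords:** Feasible direction, second-order cone programming, interior point algorithm, Kurdyka–Łojasiewicz inequality, linear convergence.

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)=(g^1(x),\dots,g^J(x))\in\mathcal K:=\mathcal K^{m_1}\times\dots\times\mathcal K^{m_J}, \tag{NSOCP}$$

where $f$ and $g$ are continuously differentiable, $\mathcal K^1=\mathbb R_+$, and $\mathcal K^m=\{(w_1,\bar w)\in\mathbb R\times\mathbb R^{m-1}:\|\bar w\|\le w_1\}$ for $m\ge2$. Its feasible set is denoted by $\Omega$. No convexity is assumed.

Feasible descent methods that solve only linear systems were developed for nonlinear programming in [5, 15, 18], under linear independence of the active gradients. Canelas, Carrasco and López [10] extended the algorithm FDIPA of Herskovits [15] to (NSOCP). Their main result [10, Theorem 3.11] states that every accumulation point is stationary if all points of a compact level set are nondegenerate. It does not say whether the sequence converges, how fast it does so, or whether the multiplier belongs to $\mathcal K$.

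For other methods, convergence of the whole sequence has been derived from the Kurdyka–Łojasiewicz (KL) inequality [1, 4, 8]. The closest results are the following.

- Bolte and Pauwels [7] obtained convergence and rates for the moving balls method on semialgebraic nonlinear programs. They assume the Mangasarian–Fromovitz condition, and each iteration solves a quadratically constrained subproblem.
- Xu, Pong and Sze [19] adapted that method to conic constraints, with cheap subproblems. Under Robinson's condition they bound its complexity, and in the convex case they prove convergence of the iterates and local rates.
- Anitescu [3] proved linear convergence for nonlinear programs under the Mangasarian–Fromovitz condition and quadratic growth, with a method that solves quadratic programs.
- The barrier methods of [16, 17] have complexity bounds for approximate stationarity under nonconvex scalar constraints.

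We introduce a centered variant of the algorithm of [10], called CFDIPA. An iteration consists of two linear systems with a common matrix and one line search. Suppose that the starting point is strictly feasible, its level set is compact, the derivatives are locally Lipschitz, and the Hessian approximations are bounded and uniformly positive definite. These hypotheses are implied by those of [10]. We prove the following.

1. Every accumulation point is a Fritz John point, and it is a KKT point if it satisfies Robinson's condition. Under the KL property the whole sequence converges, with no constraint qualification (Theorem 3.6).
2. If the limit satisfies Robinson's condition and the problem has KL exponent $\theta\in[1/2,1)$ there, the rate is the one proved in [4] for the proximal point algorithm (Theorem 3.9(a)).
3. If the data are $C^2$ and one accumulation point satisfies Robinson's condition and quadratic growth, the whole sequence converges R-linearly (Theorem 3.9(b)).

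Nondegeneracy, strict complementarity and uniqueness of the multiplier play no role in these statements. To our knowledge, the convergence and rate results are the first of their kind for a feasible descent method that solves only linear systems under nonconvex conic constraints. They all follow from one estimate, Lemma 3.4.

We also strengthen [10, Theorem 3.11] for the unchanged algorithm. Under the hypotheses of [10], and for semialgebraic or analytic data, its iterates and multiplier estimates converge (Theorem 3.10).

Section 2 collects the tools. Section 3 describes the algorithm and contains the convergence proofs. The examples of Section 4 show that statements 1–3 fail for the unchanged algorithm. Section 5 comments on the scope of the results.

## 2 Preliminaries

We write $v\preceq w$ if $w-v\in\mathcal K$, and $w\succ0$ if $w\in\operatorname{int}\mathcal K$. Norms are Euclidean or operator norms, and $\nabla g(x)$ is the Jacobian of $g$. The letters $c$ and $C$ denote positive constants that do not depend on the iteration and may change from line to line.

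### 2.1 Algebra preliminaries

On one block, the Jordan product is $v\circ w=(v^\top w,\,v_1\bar w+w_1\bar v)=\operatorname{Arw}(v)w$. Its unit is $(1,0)$, and the spectral values of $w$ are $\lambda_{1,2}=w_1\mp\|\bar w\|$. For a block of dimension one, both equal $w_1$. Products, powers and inverses are taken blockwise. The unit $e$ of the product algebra satisfies $\|e\|^2=J$, and $\lambda_{\min}(w)$ is the least spectral value over all blocks. The quadratic representation of $w$ is
$$Q_w=2\operatorname{Arw}(w)^2-\operatorname{Arw}(w^2).$$

**Proposition 2.1.** *Let $w\succ0$.*

*(a) $Q_w$ is symmetric positive definite and maps $\mathcal K$ onto $\mathcal K$. Moreover, $Q_w^{-1}=Q_{w^{-1}}$, $Q_{w^{1/2}}^2=Q_w$, $Q_{w^{1/2}}e=w$, and $(Q_wz)^{-1}=Q_{w^{-1}}z^{-1}$ for $z\succ0$.*

*(b) $\operatorname{Arw}(w)^{-1}\operatorname{Arw}(w^{-1})=Q_{w^{-1}}$ and $\|Q_{w^{-1/2}}\|=1/\lambda_{\min}(w)$. Also, $\|w^{1/2}\circ z\|^2\le\langle z,\operatorname{Arw}(w)z\rangle$ for all $z$.*

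*(c) $\langle z,w^{-1}\rangle\ge\lambda_{\min}(z)/(2\lambda_{\min}(w))$ for $z\in\mathcal K$.*

*(d) $\pm z\preceq\sqrt2\|z\|e$ for all $z$. If $\|z\|\le1/3$, then $e+z\succ0$ and $(e+z)^{-1}\preceq e-z+4\|z\|^2e$.*

*Proof.* Part (a) and the following description can be found in [2, Section 4]. On each block, $\operatorname{Arw}(w)$ has eigenvalues $\lambda_1,\lambda_2$ on the spectral vectors of $w$, and $(\lambda_1+\lambda_2)/2$ on their orthogonal complement. The corresponding eigenvalues of $Q_w$ are $\lambda_1^2,\lambda_2^2,\lambda_1\lambda_2$. Comparing eigenvalues gives (b).

For (c), use $z\succeq\lambda_{\min}(z)e$ and $\langle e,w^{-1}\rangle\ge1/(2\lambda_{\min}(w))$. For (d), the spectral values of $z$ have modulus at most $\sqrt2\|z\|$, and $(1+s)^{-1}\le1-s+2s^2$ for $|s|\le1/2$. □

### 2.2 Feasible directions

*Robinson's condition* holds at $\bar x\in\Omega$ if $g(\bar x)+\nabla g(\bar x)v\succ0$ for some $v$. A point $\bar x\in\Omega$ is a *Fritz John point* if there is a nonzero $(y_0,y)\in\mathbb R_+\times\mathcal K$ with
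$$y_0\nabla f(\bar x)=\nabla g(\bar x)^\top y,\qquad\langle g(\bar x),y\rangle=0.$$
It is a *KKT point* if one can take $y_0=1$.

**Proposition 2.2.** *Let $\bar x\in\Omega$.*

*(a) If $g(\bar x)+\nabla g(\bar x)v\succ0$, there are $c,s_0>0$ such that $g(x+sv)\succeq cse$ for all $s\in[0,s_0]$ and all $x\in\Omega$ near $\bar x$.*

*(b) If $\bar x$ is not a Fritz John point, there is such a $v$ with $\langle\nabla f(\bar x),v\rangle<0$.*

*(c) A Fritz John point that satisfies Robinson's condition is a KKT point.*

*Proof.* Part (a) follows from
$$g(x+sv)=(1-s)g(x)+s\big(g(x)+\nabla g(x)v\big)+o(s),$$
where the remainder is uniform for $x$ near $\bar x$.

If no $v$ as in (b) exists, the affine set $\{(-\langle\nabla f(\bar x),v\rangle,\ g(\bar x)+\nabla g(\bar x)v):v\in\mathbb R^n\}$ misses the interior of $\mathbb R_+\times\mathcal K$. A separating functional is then a Fritz John multiplier.

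In (c), $y_0=0$ would give $\langle y,g(\bar x)+\nabla g(\bar x)v\rangle=0$, and hence $y=0$. □

### 2.3 The Kurdyka–Łojasiewicz property

Let $\Phi$ be proper and lower semicontinuous, with limiting subdifferential $\partial\Phi$. We use the fact that $\nabla\ell(x)\in\partial\Phi(x)$ whenever $\ell$ is $C^1$ and $\Phi-\ell$ has a finite local minimum at $x$.

**Definition 2.1.** *$\Phi$ has the KL property at $\bar x\in\operatorname{dom}\Phi$ if there are $\varepsilon>0$ and a continuous concave function $\psi$ on $[0,\varepsilon)$, with $\psi(0)=0$ and a continuous positive derivative on $(0,\varepsilon)$, such that*
$$\psi'(\Phi(x)-\Phi(\bar x))\operatorname{dist}(0,\partial\Phi(x))\ge1 \tag{2.1}$$
*whenever $\|x-\bar x\|<\varepsilon$ and $0<\Phi(x)-\Phi(\bar x)<\varepsilon$. It has exponent $\theta\in[0,1)$ if one can take $\psi(s)=Cs^{1-\theta}$.*

An exponent can always be increased, so we consider only $\theta\in[1/2,1)$.

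**Proposition 2.3.** *(a) [8, Lemma 6] Suppose that $\Phi$ is constant on a compact set $S$ and has the KL property at each point of $S$. Then one pair $(\varepsilon,\psi)$ serves for all $\bar x\in S$.*

*(b) [6, Theorem 3.1] Suppose that $\Phi$ is subanalytic, has a closed domain and is continuous on it. Then $\Phi$ has a KL exponent at each point of its domain.*

Part (b) is stated in [6] for critical points. At other points it is immediate, because $\operatorname{dist}(0,\partial\Phi)$ is locally bounded away from zero.

From here on, $\Phi$ is the function equal to $f$ on $\Omega$ and to $+\infty$ elsewhere. Part (b) applies to it when $f$ and $g$ are semialgebraic or real analytic.

## 3 Centered feasible direction interior point algorithm for NSOCP

Let $x^0$ be the starting point and $B^k$ the Hessian approximations. The following hypotheses are in force throughout this section.

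**Assumption 3.1.** *$g(x^0)\succ0$, and $\Omega_a=\{x\in\Omega:f(x)\le a\}$ is compact for $a=f(x^0)$.*

**Assumption 3.2.** *$\nabla f$ and $\nabla g$ are locally Lipschitz continuous.*

**Assumption 3.3.** *The matrices $B^k$ are symmetric, with eigenvalues in a fixed interval $[\sigma_1,\sigma_2]\subset(0,\infty)$.*

The choice $B^k=I$ is allowed.

### 3.1 The Newton-like iteration

Fix $\xi\in(0,1)$ and $c^S>0$. Let $g(x)\succ0$, let $0<\mu\le c^S\lambda_{\min}(g(x))$, and let $B$ be as in Assumption 3.3. We take the multiplier $y=\mu g(x)^{-1}$ and solve

$$\begin{pmatrix}B&-\nabla g(x)^\top\\ \operatorname{Arw}(y)\nabla g(x)&\operatorname{Arw}(g(x))\end{pmatrix}\begin{pmatrix}d_a&d_b\\ y_a&y_b\end{pmatrix}=\begin{pmatrix}-\nabla f(x)&0\\0&\mu e\end{pmatrix}. \tag{3.1}$$

The matrix is that of [10]. With this choice of $y$, the vector $d_a$ is a regularized affine scaling direction in the sense of Dikin [13], and $d_b$ is a centering direction for the logarithmic barrier. We set

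$$\delta=\sqrt{\frac{-\langle\nabla f(x),d_a\rangle}{\mu}},\qquad\rho=\frac{(1-\xi)\delta}{\sqrt J},\qquad d=d_a+\rho d_b,\qquad\hat y=y_a+\rho y_b. \tag{3.2}$$

**Lemma 3.1.** *System (3.1) has a unique solution, $\delta$ is well defined, and $\delta=0$ if and only if $\nabla f(x)=0$. With $W=Q_{g(x)^{-1/2}}$ and $D=W\nabla g(x)d$, we have*

$$\langle\nabla f(x),d\rangle\le-\xi\mu\delta^2,\qquad\langle d,Bd\rangle+\mu\|D\|^2\le4\mu\delta^2, \tag{3.3}$$

$$\hat y=\mu W(\rho e-D),\qquad\langle g(x),\hat y\rangle\le3\sqrt J\mu\delta,\qquad\|\hat y\|\le3c^S\delta. \tag{3.4}$$

*Proof.* Write $A=\nabla g(x)$, and note that $We=g(x)^{-1}$ and $Wg(x)=e$. By Proposition 2.1(b), the second block row of (3.1) is equivalent to
$$y_a=-\mu W^2Ad_a,\qquad y_b=\mu We-\mu W^2Ad_b.$$
This gives the formula for $\hat y$. The first block row becomes
$$Hd_a=-\nabla f(x),\qquad Hd_b=\mu A^\top We,\qquad H:=B+\mu A^\top W^2A.$$
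Since $H$ is positive definite, the first assertions follow.

In the norm induced by $H$ we have $\|d_a\|_H=\sqrt\mu\,\delta$ and
$$\|d_b\|_H^2=\mu\langle e,WAd_b\rangle\le\sqrt{J\mu}\,\|d_b\|_H.$$
Hence $\|\rho d_b\|_H\le(1-\xi)\|d_a\|_H$. As $\langle\nabla f(x),d\rangle=-\langle Hd_a,d\rangle$, this proves (3.3).

In particular, $\|D\|\le2\delta$ and $\|\rho e-D\|\le3\delta$. The inequalities in (3.4) follow from $Wg(x)=e$ and $\mu\|W\|\le c^S$. □

### 3.2 Algorithm CFDIPA and its global convergence

**Algorithm CFDIPA.** The parameters are $\xi,\eta,\nu\in(0,1)$ and $c^S>0$.

**Step 0:** Take $x^0$ and $B^0$. Put $\mu_0=c^S\lambda_{\min}(g(x^0))$ and $k=0$.

**Step 1 (direction):** If $\nabla f(x^k)=0$, stop. Otherwise put $y^k=\mu_kg(x^k)^{-1}$ and obtain $\delta_k,\rho_k,d^k,\hat y^k$ from (3.1)–(3.2).

**Step 2 (line search):** Put $\bar t_k=\min\{1,1/\delta_k\}$. Let $t_k$ be the largest $t\in\{\bar t_k,\nu\bar t_k,\nu^2\bar t_k,\dots\}$ such that

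$$g(x^k+td^k)\succ0,\qquad f(x^k+td^k)\le f(x^k)+\eta t\langle\nabla f(x^k),d^k\rangle, \tag{3.5}$$

$$\mu_k\,g(x^k+td^k)^{-1}\preceq\Big(1-\frac{t\rho_k}2\Big)y^k+t\hat y^k. \tag{3.6}$$

**Step 3 (updates):** Put $x^{k+1}=x^k+t_kd^k$. Let $\iota_k=1$ if $\delta_k<1$, and $\iota_k=0$ otherwise. Put
$$\mu_{k+1}=\min\Big\{\frac{\mu_k}{1+\iota_k},\ c^S\lambda_{\min}(g(x^{k+1}))\Big\}.$$
Choose $B^{k+1}$, increase $k$ by one and return to Step 1.

For a scalar constraint with a negative multiplier estimate, (3.6) forces the constraint value to grow. It is thus a quantitative conic form of the line search rule in [15], which does not let such a constraint move toward the boundary.

If the algorithm stops, $x^k$ is a KKT point with multiplier zero. We therefore consider only infinite sequences.

Fix a closed ball $X$ that contains every point within distance $1+\sqrt{\mu_0}+2\sqrt{\mu_0/\sigma_1}$ of $\Omega_a$. Let $L>0$ be a Lipschitz constant of $\nabla f$ and $\nabla g$ on $X$, and write $\lambda_k=\lambda_{\min}(g(x^k))$.

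**Lemma 3.2.** *The algorithm is well defined, its iterates lie in $\Omega_a$, and $f(x^k)$ is strictly decreasing. There is $\underline t>0$ such that, for all $k$,*
$$t_k\ge\underline t\,\bar t_k,\qquad\|x^{k+1}-x^k\|\le2t_k\delta_k\sqrt{\mu_k/\sigma_1}\le C\sqrt{\mu_k},\qquad\mu_k/5\le\mu_{k+1}\le\mu_k.$$

*Proof.* Suppose inductively that $x^k\in\Omega_a$, $g(x^k)\succ0$ and $0<\mu_k\le\min\{\mu_0,c^S\lambda_k\}$. We drop the index $k$.

Let $0<t\le\bar t$ and $s=t\delta\le1$. By (3.3), $\|td\|\le2s\sqrt{\mu/\sigma_1}$, so $x+td\in X$. Therefore
$$f(x+td)\le f(x)+t\langle\nabla f(x),d\rangle+2Lt^2\mu\delta^2/\sigma_1.$$
By (3.3), the Armijo inequality in (3.5) holds when $t\le(1-\eta)\xi\sigma_1/(2L)$.

Next, write $Wg(x+td)=e+E$, where $E=tD+R$ and
$$\|R\|\le\frac L{2\lambda}\|td\|^2\le\kappa s^2,\qquad\kappa:=\frac{2Lc^S}{\sigma_1}.$$
Thus $\|E\|\le(2+\kappa)s$. If $(2+\kappa)s\le1/3$, Proposition 2.1 gives $g(x+td)\succ0$ and
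$$g(x+td)^{-1}=W(e+E)^{-1}\preceq W\big(e-tD+\kappa's^2e\big),\qquad\kappa':=\sqrt2\kappa+4(2+\kappa)^2.$$
By (3.4), condition (3.6) reads
$$g(x+td)^{-1}\preceq W\Big(e-tD+\frac{(1-\xi)s}{2\sqrt J}\,e\Big). \tag{3.7}$$
So it holds if, in addition, $\kappa's\le(1-\xi)/(2\sqrt J)$.

All the tests are therefore passed once $\max\{t,s\}=t/\bar t$ is below a fixed constant. This proves the lower bound on $t_k$.

At the accepted step, (3.7) and $\|tD\|\le2$ give
$$g(x^{k+1})^{-1}\preceq\big(\tfrac32+2\sqrt2\big)We\preceq5g(x^k)^{-1}.$$
Hence $\lambda_{k+1}\ge\lambda_k/5$, and Step 3 gives $\mu_{k+1}\ge\mu_k/5$. □

Define
$$f^*=\lim_kf(x^k),\qquad V_k=f(x^k)-f^*+\mu_k,\qquad\pi_k=\mu_k\max\{1,\delta_k\}.$$

**Lemma 3.3.** *We have $V_k-V_{k+1}\ge c\pi_k\ge c\mu_k$. Consequently $\mu_k$, $V_k$ and $\|x^{k+1}-x^k\|$ tend to zero.*

*Proof.* Both $f(x^k)$ and $\mu_k$ are nonincreasing. If $\delta_k\ge1$, then
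$$f(x^k)-f(x^{k+1})\ge\eta\xi t_k\mu_k\delta_k^2\ge\eta\xi\underline t\,\pi_k.$$
If $\delta_k<1$, then $\mu_k-\mu_{k+1}\ge\mu_k/2=\pi_k/2$. Summation gives $\sum_k\mu_k<\infty$, and the limits follow. □

We call $k\ge1$ a *reduction index* if $\mu_k<\mu_{k-1}$. There are infinitely many of them, because $\mu_k\to0$. By Step 3, each of them satisfies
$$\pi_{k-1}=\mu_{k-1}\qquad\text{or}\qquad\mu_k=c^S\lambda_k. \tag{3.8}$$

Let $\alpha_k=t_k\rho_k/2\in(0,1/2]$, and define $\tau_0=0$ and $\tau_{k+1}=(1-\alpha_k)\tau_k+t_k/\mu_k$. By Lemma 3.2,
$$\tau_{k+1}\ge\underline t/\pi_k. \tag{3.9}$$

The next lemma is the main estimate. It compares $x^k$ with every feasible point of $X$, although the estimates $\hat y^k$ are not known to be bounded or to lie in $\mathcal K$.

**Lemma 3.4.** *There is $M>0$ such that, for all $k\ge0$ and all $u\in\Omega\cap X$,*
$$\langle g(u),g(x^k)^{-1}\rangle+\tau_k\big(f(x^k)-f(u)\big)\le M\Big(1+\frac{\|u-x^k\|^2}{\mu_k}\Big). \tag{3.10}$$

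*Proof.* Fix $u$, denote the left side of (3.10) by $\Psi_k$, and put $r_k=\|u-x^k\|$. No constant below depends on $u$.

The first block row of (3.1) gives $\nabla g(x^k)^\top\hat y^k=\nabla f(x^k)+B^kd^k$. From (3.3) we get $\|B^kd^k\|\le2\delta_k\sqrt{\sigma_2\mu_k}$. Expanding $g$ and $f$ at $x^k$ and using (3.4), we obtain

$$\begin{aligned}\langle g(u),\hat y^k\rangle&\le\langle g(x^k),\hat y^k\rangle+\langle\nabla f(x^k)+B^kd^k,u-x^k\rangle+\tfrac L2\|\hat y^k\|r_k^2\\&\le f(u)-f(x^k)+\tfrac L2r_k^2+\delta_k\Big(3\sqrt J\mu_k+2\sqrt{\sigma_2\mu_k}\,r_k+\tfrac32Lc^Sr_k^2\Big).\end{aligned}$$

The number $t_k\delta_k$ is a fixed multiple of $\alpha_k$. Moreover, $t_k\le t_k\delta_k+\iota_k$ and $2\sqrt{\mu_k}\,r_k\le\mu_k+r_k^2$. Hence there is $C_1$ with
$$\frac{t_k}{\mu_k}\Big(\langle g(u),\hat y^k\rangle+f(x^k)-f(u)\Big)\le C_1\alpha_k+C_1(\alpha_k+\iota_k)\frac{r_k^2}{\mu_k}.$$

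Take the inner product of (3.6) with $g(u)/\mu_k\in\mathcal K$, and use $f(x^{k+1})\le f(x^k)$ and the definition of $\tau_{k+1}$. This yields
$$\Psi_{k+1}\le(1-\alpha_k)\Psi_k+C_1\alpha_k+C_1(\alpha_k+\iota_k)\frac{r_k^2}{\mu_k}. \tag{3.11}$$

By Lemma 3.2, $\|x^{k+1}-x^k\|^2\le C_2\alpha_k^2\mu_k$ for some $C_2$. Young's inequality then gives
$$r_k^2\le\Big(1+\frac{\alpha_k}2\Big)r_{k+1}^2+\Big(1+\frac2{\alpha_k}\Big)C_2\alpha_k^2\mu_k\le\Big(1+\frac{\alpha_k}2\Big)r_{k+1}^2+3C_2\alpha_k\mu_k. \tag{3.12}$$

Choose $M_1\ge C_1+9C_1C_2$ so large that $\Psi_0\le M_1$ for every $u\in\Omega\cap X$. We claim that
$$\Psi_k\le M_1+2C_1r_k^2/\mu_k\qquad\text{for all }k.$$
This holds for $k=0$. If it holds for $k$, then (3.11) and (3.12) imply

$$\begin{aligned}\Psi_{k+1}&\le(1-\alpha_k)M_1+C_1\alpha_k+C_1(2-\alpha_k+\iota_k)\frac{r_k^2}{\mu_k}\\&\le(1-\alpha_k)M_1+(C_1+9C_1C_2)\alpha_k+2C_1(1+\iota_k)\frac{r_{k+1}^2}{\mu_k}.\end{aligned}$$

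Here we used $2-\alpha_k+\iota_k\le3$ and $(2-\alpha_k+\iota_k)(1+\alpha_k/2)\le2(1+\iota_k)$. Since $(1+\iota_k)/\mu_k\le1/\mu_{k+1}$, the claim holds for $k+1$. Take $M=\max\{M_1,2C_1\}$. □

The first term of (3.10) is nonnegative. With $p_k=M/\tau_k$, we therefore have, for $k\ge1$,
$$f(x^k)-f(u)\le p_k\big(1+\|u-x^k\|^2/\mu_k\big)\qquad\text{for all }u\in\Omega\cap X. \tag{3.13}$$
This produces auxiliary points at which the KL inequality can be applied. The algorithm does not compute them.

**Lemma 3.5.** *For each $k\ge1$ there is $u^k\in\Omega$ such that*
$$\|u^k-x^k\|\le\sqrt{\mu_k},\qquad0\le f(x^k)-f(u^k)\le2p_k,\qquad\operatorname{dist}(0,\partial\Phi(u^k))\le4p_k/\sqrt{\mu_k}.$$

*Proof.* Let $u^k$ minimize $f(u)+2p_k\|u-x^k\|^2/\mu_k$ over $\Omega\cap X$, and put $r=\|u^k-x^k\|$. Comparison with $u=x^k$ and (3.13) give
$$2p_kr^2/\mu_k\le f(x^k)-f(u^k)\le p_k(1+r^2/\mu_k).$$
This proves the first two assertions. In particular $u^k\in\operatorname{int}X$, so $4p_k(x^k-u^k)/\mu_k\in\partial\Phi(u^k)$. □

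**Theorem 3.6.** *(Global convergence of Algorithm CFDIPA) Let Assumptions 3.1–3.3 hold, and let $\{x^k\}$ be an infinite sequence generated by CFDIPA.*

*(a) Every accumulation point is a Fritz John point. It is a KKT point if Robinson's condition holds there.*

*(b) Suppose that $\Phi$ has the KL property at every accumulation point, as is the case when $f$ and $g$ are semialgebraic or real analytic. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, so the whole sequence converges.*

*Proof.* (a) Suppose that an accumulation point $\bar x$ is not a Fritz John point. By Proposition 2.2, there are $v$ and an open ball $U$ with center $\bar x$ and some radius $2r$ such that
$$g(x+sv)\succeq cse,\qquad f(x+sv)\le f(x)-cs$$
for all $x\in\Omega\cap U$ and all $s$ in a fixed interval $[0,s_0]$.

Let $k$ be large and $x^k\in U$. Apply (3.10) with $u=x^k+\sqrt{\mu_k}\,v$. Proposition 2.1(c) gives $\sqrt{\mu_k}\,(1/\lambda_k+\tau_k)\le C$. Using (3.9) and $\mu_k\ge\mu_{k-1}/5$, we conclude that
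$$\lambda_k\ge c\sqrt{\mu_k},\qquad\pi_{k-1}\ge c\sqrt{\mu_{k-1}}. \tag{3.14}$$
By Lemmas 3.2 and 3.3, there is therefore $C_3$ such that
$$\|x^k-x^{k-1}\|\le C_3(V_{k-1}-V_k)\qquad\text{for all large }k\text{ with }x^k\in U.$$

Choose a large $l$ such that $\|x^l-\bar x\|<r$, $C_3V_l<r/2$, and all steps from $l$ on are shorter than $r/2$. If $x^l,\dots,x^k\in U$, then $\|x^k-\bar x\|<r+C_3V_l<3r/2$, and so $x^{k+1}\in U$. Thus (3.14) holds for all large $k$. Since $\mu_k\to0$, this contradicts (3.8) at large reduction indices.

The second assertion of (a) is Proposition 2.2(c).

(b) The set $S$ of accumulation points is compact, and $\Phi=f^*$ on $S$. Take $\psi$ from Proposition 2.3(a). By Lemma 3.5, $\operatorname{dist}(u^k,S)\to0$ and $f(u^k)\to f^*$.

Write $\Delta_k=V_k-V_{k+1}$. By (3.9) and Lemma 3.3, $p_{k+1}\le C\Delta_k$ and $\mu_{k+1}\le C\Delta_k$. Hence, for some $C_4$,
$$f(u^{k+1})-f^*\ge V_{k+1}-\mu_{k+1}-2p_{k+1}\ge V_k-C_4\Delta_k.$$
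For large $k$ we distinguish two cases.

If $C_4\Delta_k>V_k/2$, then
$$\sqrt{\mu_k}\le\sqrt{V_k}\le\frac{2C_4\Delta_k}{\sqrt{V_k}}\le4C_4\big(\sqrt{V_k}-\sqrt{V_{k+1}}\big).$$

Otherwise $f(u^{k+1})-f^*\ge V_k/2>0$, and (2.1) applies at $u^{k+1}$. As $\psi'$ is nonincreasing, Lemma 3.5 gives $\sqrt{\mu_{k+1}}\le4p_{k+1}\psi'(V_k/2)$. By $\mu_k\le5\mu_{k+1}$ and concavity,
$$\sqrt{\mu_k}\le C\psi'(V_k/2)\Delta_k\le2C\big(\psi(V_k/2)-\psi(V_{k+1}/2)\big).$$

Summing and using Lemma 3.2, we obtain, for large $k$,
$$\sum_{j\ge k}\|x^{j+1}-x^j\|\le C\big(\sqrt{V_k}+\psi(V_k/2)\big). \tag{3.15}$$
This proves (b). □

Nondegeneracy implies Robinson's condition for these cones. Under the nondegeneracy hypothesis of [10], part (a) therefore gives KKT points in place of stationary points.

### 3.3 Rate of convergence

By Lemma 3.3, each iteration lowers $V_k$ by a multiple of $\mu_k$. To obtain a rate, we show that $\mu_k$ is reduced only when $V_k$ is already small.

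**Lemma 3.7.** *Suppose that $x^k\to x^*$ and that Robinson's condition holds at $x^*$. Then $p_k\le C\mu_k$ for all large reduction indices $k$.*

*Proof.* We must show that $\tau_k\ge c/\mu_k$. In the first case of (3.8), inequality (3.9) gives $\tau_k\ge\underline t/\mu_{k-1}\ge\underline t/(5\mu_k)$.

In the second case, $\lambda_k=\mu_k/c^S$. Take $v$ from Robinson's condition, and apply (3.10) with $u=x^k+sv$ for small $s>0$. Propositions 2.1(c) and 2.2(a) give constants $c_5,C_5$, independent of $s$ and $k$, with
$$\frac{c_5s}{\mu_k}\le C_5s\,\tau_k+M+\frac{Ms^2\|v\|^2}{\mu_k}.$$
Fix $s$ so small that $Ms\|v\|^2\le c_5/2$. For large $k$ we have $M\le c_5s/(4\mu_k)$, and then $\tau_k\ge c_5/(4C_5\mu_k)$. □

We say that *quadratic growth* holds at $x^*\in\Omega$ if $f(x)\ge f(x^*)+c\|x-x^*\|^2$ for all $x\in\Omega$ near $x^*$. The next lemma is a form of the known link between quadratic growth and subregularity of the subdifferential [12]. We prove it directly, by the standard technique of cone reduction and parabolic arcs [9].

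**Lemma 3.8.** *Let $f$ and $g$ be $C^2$ near $x^*$, and let Robinson's condition and quadratic growth hold at $x^*$. Suppose that $z^i\in\Omega$, $z^i\to x^*$, $\varepsilon_i>0$, and*
$$f(z^i)\le f(u)+C\big(\varepsilon_i+\|u-z^i\|^2\big) \tag{3.16}$$
*for all $u\in\Omega$ in a fixed neighborhood of $x^*$. Then $f(z^i)-f(x^*)=O(\varepsilon_i)$.*

*Proof.* We first reduce the constraints. Discard the blocks with $g^j(x^*)\in\operatorname{int}\mathcal K^{m_j}$, and keep those with $g^j(x^*)=0$. Replace each remaining block by the scalar constraint $\lambda_{\min}(g^j(x))\ge0$, which is $C^2$ near $x^*$.

Near $x^*$ we then have $\Omega=\{x:G(x)\in\mathcal K'\}$, where $\mathcal K'$ is a product of second-order cones, $G$ is $C^2$ and $G(x^*)=0$. Put $A=\nabla G(x^*)$. Proposition 2.2(a) gives $v$ with $Av\in\operatorname{int}\mathcal K'$. If no block remains, the conditions on $G$ below are void.

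Let $r_i=\|z^i-x^*\|$. By (3.16) with $u=x^*$, it suffices to prove that $r_i^2=O(\varepsilon_i)$. Suppose instead that $\varepsilon_i=o(r_i^2)$ along a subsequence. By the same inequality and quadratic growth, we may assume that
$$\frac{f(z^i)-f(x^*)}{r_i^2}\to\kappa\in(0,\infty),\qquad h^i:=\frac{z^i-x^*}{r_i}\to h.$$
Then $\langle\nabla f(x^*),h\rangle=0$ and $Ah\in\mathcal K'$.

Put $w^i=(h^i-h)/r_i$, $q_G=\frac12D^2G(x^*)(h,h)$ and $q_f=\frac12D^2f(x^*)(h,h)$. Taylor's formula gives
$$\frac{G(z^i)}{r_i^2}=\frac{Ah}{r_i}+Aw^i+q_G+o(1),\qquad\langle\nabla f(x^*),w^i\rangle+q_f\to\kappa.$$
Let $\kappa'>\kappa$. Choose first a small $s>0$ and then a large index $l$. The vector $w=w^l+sv$ satisfies
$$b:=\frac{Ah}{r_l}+Aw+q_G\in\operatorname{int}\mathcal K',\qquad\langle\nabla f(x^*),w\rangle+q_f<\kappa'.$$

Consider the arc $u(r)=x^*+rh+r^2w$. For small $r>0$,
$$\frac{G(u(r))}{r^2}=\Big(\frac1r-\frac1{r_l}\Big)Ah+b+o(1)\in\mathcal K',\qquad f(u(r))\le f(x^*)+\kappa'r^2.$$

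Fix $\beta\in(0,1)$ and put $u=u(\beta r_i)$ in (3.16). Subtract $f(x^*)$, divide by $r_i^2$ and let $i\to\infty$. This gives $\kappa\le\beta^2\kappa'+C(1-\beta)^2$. Letting $\kappa'\downarrow\kappa$, we get $(1+\beta)\kappa\le C(1-\beta)$, which is false for $\beta$ near $1$. □

**Theorem 3.9.** *(Rate of convergence of Algorithm CFDIPA) Let Assumptions 3.1–3.3 hold, and let $\{x^k\}$ be an infinite sequence generated by CFDIPA.*

*(a) In the setting of Theorem 3.6(b), suppose that the limit $x^*$ satisfies Robinson's condition and that $\Phi$ has KL exponent $\theta\in[1/2,1)$ at $x^*$. If $\theta=1/2$, then $x^k$ and $f(x^k)$ converge R-linearly. If $\theta>1/2$, then*
$$f(x^k)-f(x^*)=O\big(k^{-\frac1{2\theta-1}}\big),\qquad\|x^k-x^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big).$$

*(b) Suppose that an accumulation point $x^*$ satisfies Robinson's condition and quadratic growth, and that $f$ and $g$ are $C^2$ near $x^*$. Then, with no KL hypothesis, $x^k\to x^*$ and $f(x^k)\to f(x^*)$ R-linearly.*

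*Proof.* (a) Let $k$ be a large reduction index. By Lemmas 3.5 and 3.7, $\operatorname{dist}(0,\partial\Phi(u^k))\le C\sqrt{\mu_k}$. The KL inequality gives $f(u^k)-f^*\le C\mu_k^{1/(2\theta)}$, a bound that is trivial if $f(u^k)\le f^*$. Therefore
$$V_k\le f(u^k)-f^*+2p_k+\mu_k\le C\mu_k^{1/(2\theta)}. \tag{3.17}$$

Between reduction indices, $\mu_k$ is constant and $V_k$ decreases. Hence $V_k\le C\mu_k^{1/(2\theta)}$ for all large $k$, and Lemma 3.3 yields
$$V_k-V_{k+1}\ge cV_k^{2\theta}.$$
If $\theta=1/2$, then $V_k$ decreases geometrically. If $\theta>1/2$, convexity of $s\mapsto s^{1-2\theta}$ gives $V_{k+1}^{1-2\theta}-V_k^{1-2\theta}\ge(2\theta-1)c$, so $V_k=O(k^{-1/(2\theta-1)})$.

Finally, (3.15) with $\psi(s)=Cs^{1-\theta}$ gives $\|x^k-x^*\|\le CV_k^{1-\theta}$.

(b) We have $f(x^*)=f^*$. Let quadratic growth hold with constant $c_6$ on the ball of radius $r$ about $x^*$. For large $k$, the steps are shorter than $r/2$ and $V_k<c_6r^2/4$.

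If $\|x^k-x^*\|\le r/2$ for such a $k$, then $x^{k+1}$ lies in that ball. Hence $\|x^{k+1}-x^*\|^2\le V_{k+1}/c_6<r^2/4$. By induction, $\|x^k-x^*\|^2\le V_k/c_6$ for all large $k$, and $x^k\to x^*$.

By (3.13) and Lemma 3.7, the iterates with large reduction indices satisfy (3.16) with $\varepsilon=\mu_k$. Lemma 3.8 gives $V_k\le C\mu_k$ at these indices. This is the bound (3.17) for $\theta=1/2$, so $V_k$ decreases geometrically as in (a). □

### 3.4 Convergence of the original algorithm

We recall the algorithm FDIPA-NSOCP of [10], whose parameters are $\xi,\eta,\nu\in(0,1)$ and $\varphi>0$.

- It takes any $y^k\succ0$ such that $\operatorname{Arw}(y^k)$ and $\operatorname{Arw}(g(x^k))$ commute.
- It solves (3.1) with $y=y^k$, and with $y^k$ in place of $\mu e$ on the right side. It stops if $d_a^k=0$.
- With $\omega_k=-\langle\nabla f(x^k),d_a^k\rangle$, it takes the largest $\rho_k\le\varphi\|d_a^k\|^2$ such that $\rho_k\langle\nabla f(x^k),d_b^k\rangle\le(1-\xi)\omega_k$.
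- It moves along $d^k=d_a^k+\rho_kd_b^k$, with the largest $t_k\in\{1,\nu,\nu^2,\dots\}$ that satisfies (3.5).

A point $x\in\Omega$ is *stationary* if $\nabla f(x)=\nabla g(x)^\top y$ and $g(x)\circ y=0$ for some $y$, not necessarily in $\mathcal K$. This implies stationarity in the sense of [10]. The point is *nondegenerate* if
$$\nabla g(x)^\top z=0,\quad g(x)\circ z=0\quad\Longrightarrow\quad z=0. \tag{3.18}$$
This is [10, Assumption 3.4], because the kernel of $\operatorname{Arw}(g(x))$ is the orthogonal complement of the lineality space of the tangent cone to $\mathcal K$ at $g(x)$.

The proof below applies the argument of [1] to the squared slack formulation of (NSOCP), studied in [14]. A change of variables is combined with the KL inequality for Bregman methods in [11].

**Theorem 3.10.** *(Convergence of Algorithm FDIPA-NSOCP) Let Assumptions 3.1–3.3 hold. As in [10], suppose that every point of $\Omega_a$ is nondegenerate and that $c^Ie\preceq y^k\preceq c^Se$ for some $c^I,c^S>0$. Let $f$ and $g$ be semialgebraic or real analytic.*

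*Then every infinite sequence $\{x^k\}$ generated by FDIPA-NSOCP has finite length and converges to a stationary point $x^*$. Moreover, $y_a^k$ converges to the multiplier of $x^*$, and $\|x^k-x^*\|=O(k^{-\beta})$ for some $\beta>0$.*

*Proof.* The triples $(x,y,B)$ with $x\in\Omega_a$ that satisfy the commutation condition and the stated bounds form a compact set. On this set, $N=\operatorname{Arw}(y)^{-1}\operatorname{Arw}(g(x))$ is symmetric positive semidefinite.

A null vector $(d,z)$ of the matrix in (3.1) satisfies $\langle d,Bd\rangle+\langle z,Nz\rangle=0$. So $d=0$, and then $z=0$ by (3.18), as in [10, Lemma 3.4]. Hence $d_a^k,d_b^k,y_a^k,y_b^k$ are bounded.

The first linear system gives
$$\omega_k=\langle d_a^k,B^kd_a^k\rangle+\langle y_a^k,N_ky_a^k\rangle\ge\sigma_1\|d_a^k\|^2+\frac1{c^S}\langle y_a^k,\operatorname{Arw}(g(x^k))y_a^k\rangle. \tag{3.19}$$
Also $\omega_k\le C\|d_a^k\|$. From these facts and the rule for $\rho_k$,
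$$\langle\nabla f(x^k),d^k\rangle\le-\xi\omega_k,\qquad\|d^k\|\le C\sqrt{\omega_k},\qquad c\,\omega_k^2\le\rho_k\le C. \tag{3.20}$$

In particular, the Armijo inequality holds for all $t$ below a fixed constant. For feasibility, put $z^k=\operatorname{Arw}(y^k)^{-1}(y_a^k+\rho_ky_b^k)$, which is bounded. The second block row gives $\nabla g(x^k)d^k=\rho_ke-g(x^k)\circ z^k$. Since $Q_{e-w}=I-2\operatorname{Arw}(w)+Q_w$, we have
$$g(x^k+td^k)=Q_{e-tz^k/2}\,g(x^k)+t\rho_ke+O(t^2)\succeq(t\rho_k-Ct^2)e$$
for small $t$, uniformly in $k$. Thus $t_k\ge c\rho_k$. With $F_k=f(x^k)-\lim_jf(x^j)>0$, we obtain
$$F_k-F_{k+1}\ge\eta\xi t_k\omega_k\ge c\,\omega_k^3. \tag{3.21}$$
Consequently $\omega_k\to0$ and $d_a^k\to0$.

Define $\Theta(x,s)=f(x)$ if $g(x)=s\circ s$, and $\Theta(x,s)=+\infty$ otherwise. Put $s^k=g(x^k)^{1/2}$. The $C^1$ function $f(x)-\langle y_a^k,g(x)-s\circ s\rangle$ minorizes $\Theta$ and agrees with it at $(x^k,s^k)$. Therefore
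$$\big(-B^kd_a^k,\ 2s^k\circ y_a^k\big)\in\partial\Theta(x^k,s^k).$$
By (3.19) and Proposition 2.1(b), this vector has norm at most $C\sqrt{\omega_k}$.

Apply Proposition 2.3 to $\Theta$ on the set of accumulation points of $(x^k,s^k)$. It gives $\psi'(F_k)\sqrt{\omega_k}\ge c$ for large $k$. By (3.20), (3.21) and concavity,
$$\|x^{k+1}-x^k\|\le Ct_k\sqrt{\omega_k}\le C\frac{F_k-F_{k+1}}{\sqrt{\omega_k}}\le C\big(\psi(F_k)-\psi(F_{k+1})\big).$$
So the sequence has finite length, and its limit satisfies $\|x^k-x^*\|\le C\psi(F_k)$.

Since $d_a^k\to0$, every accumulation point of $y_a^k$ is a stationarity multiplier for $x^*$. By (3.18) there is only one such multiplier, so $y_a^k$ converges.

As $(x^k,s^k)$ converges, we may take $\psi(s)=Cs^{1-\theta}$ with $\theta\in[1/2,1)$. Then $\omega_k\ge cF_k^{2\theta}$, and (3.21) gives $F_k-F_{k+1}\ge cF_k^{6\theta}$. As in the proof of Theorem 3.9(a), the rate follows with $\beta=(1-\theta)/(6\theta-1)$. □

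## 4 Examples

The first two examples satisfy all the hypotheses of [10]. They show that Theorems 3.6 and 3.9 require a change in the algorithm.

### 4.1 A sublinear rate under quadratic growth

Minimize $x^2/2$ subject to $x\ge0$. For any admissible $B^k$ and $y^k$, FDIPA-NSOCP computes
$$d_a^k=-\frac{(x^k)^2}{y^k+B^kx^k},\qquad d_b^k=\frac{y^k}{y^k+B^kx^k}>0.$$
Hence $x^{k+1}\ge x^k-(x^k)^2/c^I$. Once $x^k\le c^I/2$, this gives $1/x^{k+1}\le1/x^k+2/c^I$. Thus $x^k\ge c/k$ for $k\ge1$.

On the same problem, CFDIPA converges R-linearly by Theorems 3.6(a) and 3.9(b).

### 4.2 Convergence to a non-KKT point from an open set

Fix any parameters $\xi,\eta,\nu,\varphi$, and take $B^k=I$ and $y^k=1$. For small $\epsilon>0$, consider
$$f(x)=\epsilon\big(2x_1^2-x_2+\tfrac12x_2^2\big),\qquad g(x)=\gamma(x)/\epsilon\ge0,\qquad\gamma(x)=x_2-x_1^2.$$
The objective is strongly convex, $g$ is concave, and every feasible point is nondegenerate. The only KKT point is $(0,1)$.

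Put $r(x)=\gamma(x)/x_1^2$. We show that FDIPA-NSOCP never leaves the open set
$$T=\{x:0<x_1<\epsilon,\ 0<r(x)<\epsilon/2\}.$$
All $O(\cdot)$ terms below are uniform in $x\in T$ and $t\in[0,1]$ as $\epsilon\to0$.

For a given $\rho$, the linear systems yield $d=d_a+\rho d_b=-\nabla f+\zeta\nabla\gamma$, where
$$\langle\nabla\gamma,d\rangle=\epsilon(\rho-\gamma\zeta),\qquad\zeta=\frac{\epsilon(\rho-1+x_2-8x_1^2)}{1+4x_1^2+\epsilon\gamma}.$$
If $\rho=O(\epsilon^2x_1^2)$, it follows that
$$d_1=-2\epsilon x_1\big(1+O(\epsilon^2)\big),\qquad\langle\nabla\gamma,d\rangle=O(\epsilon^3x_1^2),\qquad d_2=O(\epsilon x_1^2). \tag{4.1}$$
The case $\rho=0$ shows that $\varphi\|d_a\|^2=O(\epsilon^2x_1^2)$. So (4.1) holds both for $d_a$ and for the search direction.

Since $\gamma(x+td)=\gamma(x)+t\langle\nabla\gamma,d\rangle-t^2d_1^2$, we get
$$r(x+td)=r(x)+4t\epsilon\,r(x)-4t^2\epsilon^2+O(\epsilon^3). \tag{4.2}$$
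The Armijo inequality holds at $t=1$, because $\|\nabla^2f\|=4\epsilon$ and $-\langle\nabla f,d\rangle\ge\xi\|d_a\|^2\ge\xi\|d\|^2/2$. There are two cases.

- If $t=1$ is accepted, (4.2) gives $0<r(x+d)\le r(x)-2\epsilon^2+O(\epsilon^3)<\epsilon/2$.
- If $t=1$ is rejected, then $r(x+d)\le0$, and so $r(x)=O(\epsilon^2)$. The accepted step then satisfies $0<r(x+td)=O(\epsilon^2)<\epsilon/2$.

In both cases $0<x_1+td_1<x_1$. Thus $T$ is invariant.

Stationarity forces $x_1=0$ or $x_2=-1$, so the only stationary point in the closure of $T$ is the origin. Its multiplier is $-\epsilon^2<0$. By Theorem 3.10, FDIPA-NSOCP converges to this non-KKT point from every $x^0\in T$.

From the same starting points, CFDIPA either stops at $(0,1)$ or converges to it R-linearly.

### 4.3 A degenerate nonconvex problem

Minimize $x_1^2-\frac12x_2^2$ subject to $(x_1,x_2,x_2^2)\in\mathcal K^3$. On $\Omega$ we have $f(x)\ge\|x\|^2/4$, and Robinson's condition holds with $v=(1,0)$.

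The gradient of $f$ vanishes only at the origin, and $f=\frac12x_2^2+x_2^4$ along the boundary. Hence the origin is the only KKT point. It is degenerate, because $g(0)=0$ and $n<3$. Its only KKT multiplier is zero, so strict complementarity fails as well.

The theorem of [10] does not apply here. By Theorems 3.6(a) and 3.9(b), CFDIPA converges R-linearly from every strictly feasible point.

## 5 Concluding remarks

A centered multiplier and one additional test in the line search give the feasible direction method the type of convergence theory known for methods with optimization subproblems. Under Assumptions 3.1–3.3, the KL property yields convergence of the whole sequence. Robinson's condition at the limit, together with a KL exponent or with quadratic growth and $C^2$ data, yields the rate.

The results have limits. Without Robinson's condition we obtain only a Fritz John point, and no rate. CFDIPA takes short steps in the barrier metric, and we do not claim superlinear convergence. Equality constraints are not treated, and the algorithm has not been tested numerically.
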